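# What Personalized Models Reveal: Reverse Data Processing, Exact Inversion, and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generative view of personalized federated learning, each client's model is a posterior mean under a population distribution. Such models are shrunk toward one another, so they give a distorted picture of the population. We ask what can be learned from them by an observer who sees neither the data nor the prior. Re-clustering them, as has been proposed, collapses all clients to one model. Nevertheless, they are very informative. When clients know the prior, their models distinguish any two populations at least as well as their raw data do. When the prior is fitted by maximum likelihood, over any class, the data can be recovered exactly from the models unless these lie in a hyperplane. For a population with $k$ atoms and $m$ clients with Gaussian data, we show that the minimax rate for learning the population from the models is $m^{-1/(4k-6)}$ in every dimension $d$. The optimal rate from raw data is $(d/m)^{1/4}+m^{-1/(4k-2)}$. A single estimator gives all three results, and the first two extend to linear and logistic regression.

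## 1 Introduction

Can a population be learned from its personalized models alone? The question comes from the framework of Ozkara, Girgis, Data and Diggavi [1]. There, local parameters are drawn from a population distribution, and each client uses that distribution as a prior. In their algorithm for mixtures [1, Algorithm 1], the clients upload posterior means, and the server re-estimates the population by clustering these uploads. The algorithm thus presumes that personalized models carry enough information about the population.

Classical empirical Bayes theory gives reason for doubt, since posterior means are less dispersed than the parameters they estimate [2, 3]. Undoing the shrinkage is easy if the prior is known. But the prior is the unknown, and it determines both the law of the data and the map that shrinks them.

We resolve this circularity with a score that can be computed from the personalized models alone. On every data set, the score favors the clients' prior over any competitor by at least the log-likelihood ratio of the unseen data. Minimizing it therefore acts like maximum likelihood on data that the observer never receives.

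**Contributions.**

- We prove a reverse data processing inequality. For any two priors, every $f$-divergence between the laws of the personalized models is at least that between the laws of the data (Theorem 1).
- We show that maximum likelihood empirical Bayes can be inverted exactly without knowing the fitted prior (Theorem 2). In regression with known features, this recovers the clients' labels (Theorem 5).
- We determine the minimax rate for learning a $k$-atom population from personalized models (Theorem 3). The dimension disappears, and the exponent is the raw-data exponent for $k-1$ atoms.
- We show that the same estimator reconstructs individual clients' data to accuracy $O(m^{-1/2})$, however strong the shrinkage (Theorem 4). In contrast, the clustering iteration of [1] always collapses (Proposition 1).

**Related Work.** To our knowledge, estimation from posterior means under an undisclosed prior has not been studied. Three lines of work are close.

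**Empirical Bayes:** Louis [2], Ghosh [3], and Jaffe, Ignatiadis and Sen [4] correct under-dispersion by changing the estimator, with the data in hand. Our observer must accept the estimator and has no data. Gribonval [5] showed that Gaussian posterior means solve a penalized least squares problem, and such penalties are used to fit priors to observed data in [6]. Our score is built from this penalty. We claim no novelty for the convex duality behind it.

**Mixture estimation:** The optimal raw-data rates are due to Heinrich and Kahn [7] and Wu and Yang [8] in one dimension, and to Doss, Wu, Yang and Zhou [9] in general. We use the interpolation method of [8] and a projection step as in [9]. The improved exponent comes from two new estimates, Lemmas 3 and 4, in which the variance of the prior appears on opposite sides and cancels.

**Optimal transport:** For Gaussian noise, Tweedie's formula is the optimality condition of a Wasserstein proximal step for entropy, leading from the law of the posterior mean to the law of the data. In this light, the Gaussian total variation case of Theorem 1 is a form of the $L^1$-contraction principle of Jacobs, Kim and Tong [10]. Our version holds for each data set, for many hypotheses, and for discrete likelihoods.

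**Paper Organization.** Section 2 treats personalized estimation and Section 3 treats personalized learning. Sections 4 and 5 contain the proofs.

## 2 Personalized Estimation

There are $m$ clients, with parameters $\theta_i\in\mathbb R^d$ drawn i.i.d. from a prior. Client $i$ holds a sufficient statistic $X_i\in\mathcal X$, whose density given $\theta_i$ is $e^{\langle x,\theta_i\rangle-A(\theta_i)}$ with respect to a fixed measure. For a prior $G$, the logarithm of the marginal density is
$$\psi_G(x)=\log\int e^{\langle x,\theta\rangle-A(\theta)}\,G(d\theta).$$
We write $T_G(x)$ for the personalized model, and consider the two likelihoods of [1, Section 2].

- **Gaussian.** After rescaling, the local mean is $X_i\sim\mathcal N(\theta_i,I_d)$. Here $\mathcal X=\mathbb R^d$, $A(\theta)=\|\theta\|^2/2$, and $G$ is arbitrary. The model $T_G(x)=\nabla\psi_G(x)$ is the posterior mean, and $\nabla^2\psi_G(x)$ is the posterior covariance.
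- **Bernoulli.** The statistic $X_i\in\mathcal X=\{0,\dots,n\}$ counts successes with bias $p_i\in(0,1)$, and $\theta_i=\operatorname{logit}p_i$. The model $T_G(x)$ is the posterior mean of $p_i$, written on the logit scale.

The clients use a prior $G_0$ and release $\widehat\theta_i=T_{G_0}(X_i)$. The observer knows the likelihood and sees only $\widehat\theta_1,\dots,\widehat\theta_m$.

**The estimator.** Let $\psi_G^*(y)=\sup_{x\in\mathcal X}\{\langle x,y\rangle-\psi_G(x)\}$, and define
$$L(G)=\sum_{i=1}^m\psi_G(X_i),\qquad S(G)=\sum_{i=1}^m\psi_G^*(\widehat\theta_i).$$
The log-likelihood $L$ is hidden from the observer, but the *score* $S$ is not. Our estimator $\widehat G$ minimizes $S$ over a class of priors. Since $S$ is a supremum of convex functions of $G$, this is a convex problem whenever the class is convex.

**Lemma 1.** *For every data set and every prior $G$,*
$$S(G)-S(G_0)=L(G_0)-L(G)+\sum_{i=1}^m g_i(G),\tag{1}$$
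*where $g_i(G)=\psi_G(X_i)+\psi_G^*(\widehat\theta_i)-\langle X_i,\widehat\theta_i\rangle\in[0,\infty]$. In particular, if $S(\widehat G)\le S(G_0)$, then*
$$0\le\sum_{i=1}^m g_i(\widehat G)\le L(\widehat G)-L(G_0).\tag{2}$$

### 2.1 Gaussian and Bernoulli Models

**When the clients know the prior.** Let $P_G$ be the law of the data under $G$. Let $Q_G$ be the law of $(T_G(X_i))_{i\le m}$ when the data have law $P_G$.

**Theorem 1.** *Let $G_1,\dots,G_J$ be priors with positive weights $w_1,\dots,w_J$, and suppose that the clients use $G_j$. Consider the rule that maximizes $L(G_l)+\log w_l$ over $l$, and the rule that minimizes $S(G_l)-\log w_l$. Both break ties toward the smallest index. On every data set on which the first rule returns $j$, so does the second.*

*Consequently, for all priors $G,G'$ and every $f$-divergence,*
$$D_f(Q_G\,\|\,Q_{G'})\ \ge\ D_f(P_G\,\|\,P_{G'}).\tag{3}$$
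*In the Gaussian model, the law of one personalized model determines the prior.*

**Remark 1 (Direction of the inequality).** Ordinary data processing does not apply, because $T_G$ depends on $G$. The content of (3) is that what a client adds by knowing the prior always makes up for what the observer loses by not knowing the map.

The inequality does not come from one kernel that simulates the data for all priors. In the Gaussian model, point-mass priors would force that kernel to be $y\mapsto\mathcal N(y,I_d)$. By deconvolution, posterior means would then have law $G$, which fails for every Gaussian prior of positive variance.

**Remark 2 (Nonparametric priors).** By (2), the likelihood of $\widehat G$ on the unseen data is at least that of $G_0$. This property of a Gaussian mixture estimate suffices for the Hellinger bounds of Saha and Guntuboyina [11]. Their nearly parametric rate for the marginal density, for bounded priors in fixed dimension, therefore holds for $\widehat G$.

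**When the prior is fitted to the data.** Now the models are a function of the data, so they cannot contain more information. Outside a degenerate case, they contain all of it.

**Theorem 2.** *In the Gaussian model, let $\mathcal G$ be any class of priors, and suppose that $G_0$ maximizes $L$ over $\mathcal G$. Then $S$ attains its minimum over $\mathcal G$, and every minimizer $\widehat G$ also maximizes $L$.*

*For each $i$, the equation $T_{\widehat G}(x)=\widehat\theta_i$ has a solution. Every solution $\widehat X_i$ satisfies*
$$\langle \widehat X_i-X_i,\ \widehat\theta_j-\widehat\theta_l\rangle=0\qquad\text{for all }j,l.$$
*In particular, if the personalized models do not lie in an affine hyperplane, then $\widehat X_i=X_i$ for every $i$.*

The theorem covers Gaussian priors, finite mixtures, and the nonparametric maximum likelihood prior. It makes no assumption on how the data were generated.

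### 2.2 Mixture Model

We now take the Gaussian likelihood and a prior with at most $k$ atoms, as in [1, Section 2.3].

#### 2.2.1 Clustering the Personalized Models

Algorithm 1 of [1] starts from $\widehat\theta_i^{\,0}=X_i$. In each round the server clusters the current models to form a prior, and the clients return their posterior means under that prior.

**Proposition 1.** *Suppose that the clustering routine returns centers in the convex hull of its inputs, as $k$-means does. Let $D_t$ be the diameter of $\{\widehat\theta_i^{\,t}\}_{i\le m}$. For every data set and every $k$,*
$$D_{t+1}\le\min\Big\{\big(1-e^{-D_0^2/2}\big)D_t,\ \tfrac14D_0D_t^2\Big\},$$
*and all personalized models converge to one common point.*

The collapse may be slow when $D_0$ is large, but no data set escapes it. If the server instead minimizes $S$ over the $k$-atom priors, then (2) shows that the likelihood never decreases from one round to the next.

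#### 2.2.2 The Optimal Rate

Let $\mathcal G_{k,d}$ be the set of priors with at most $k$ atoms, all in the ball of radius $R$ in $\mathbb R^d$. Suppose that the clients use the true prior $G_0\in\mathcal G_{k,d}$. Let $\widehat G$ minimize $S$ over those members of $\mathcal G_{k,d}$ that are supported on the affine hull of the personalized models. This set is compact and $S$ is lower semicontinuous, so a minimizer exists. We write $W_1$ for the Wasserstein distance.

**Theorem 3.** *Let $k\ge2$ and $R>0$. There are constants $c,C>0$, depending only on $k$ and $R$, such that for all $m,d\ge1$,*
$$c\,m^{-\frac1{4k-6}}\le\inf_{\check G}\sup_{G_0\in\mathcal G_{k,d}}\mathbb E\,W_1(\check G,G_0)\le\sup_{G_0\in\mathcal G_{k,d}}\mathbb E\,W_1(\widehat G,G_0)\le C\,m^{-\frac1{4k-6}}.$$
*The infimum is over all estimators based on $\widehat\theta_1,\dots,\widehat\theta_m$.*

**Remark 3 (Personalized models vs. raw data).** From raw data, the minimax rate over the same class is $\min\{(d/m)^{1/4},1\}+m^{-1/(4k-2)}$ [9]. For two clusters in one dimension, personalized models improve $m^{-1/6}$ to $m^{-1/2}$.

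The hardest priors have all their atoms within a small distance $\epsilon$ of each other. Their posterior means have spread of order $\epsilon^2$, which lets the observer read moments to accuracy $\epsilon^2/\sqrt m$ instead of $1/\sqrt m$. The lower bound shows that the clients' knowledge of the prior gives no further improvement in the rate. Computing $\widehat G$ is a nonconvex problem, and we make no claim about its running time.

#### 2.2.3 Privacy

Suppose that $G_0$ is not a point mass. Let $U$ be the span of the differences of its atoms, and let $\Pi$ be the orthogonal projection onto $U$. The model $\widehat\theta_i$ depends on $X_i$ only through $\Pi X_i$. Let $\kappa$ be the condition number of the covariance of $G_0$ on $U$.

**Theorem 4.** *For each $b\ge1$ there is a constant $K=K(k,R,b)$ with the following property. Let $t\ge1$ and $K\kappa t<\sqrt m$. With probability at least $1-1/t$, for every client with $\|\Pi X_i\|\le b$, the equation $T_{\widehat G}(x)=\widehat\theta_i$ has a unique solution $\widehat X_i\in U$, and*
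$$\|\widehat X_i-\Pi X_i\|\le K\kappa t/\sqrt m .$$

The observer can compute $U$ from the models. The bound depends on the shape of the covariance and not on its size, and $\kappa=1$ when $d=1$ or $k=2$. Thus strong shrinkage under a secret prior does not hide the data, if the models are released exactly.

## 3 Personalized Learning

### 3.1 Linear and Logistic Regression

Let client $i$ have a feature matrix $\Phi_i\in\mathbb R^{n\times d}$, known to the observer, and a private label vector $y_i$. Its sufficient statistic is $X_i=\Phi_i^\top y_i$. For linear regression with unit noise variance, $A_i(\theta)=\|\Phi_i\theta\|^2/2$. For logistic regression, $A_i(\theta)=\sum_j\log(1+e^{(\Phi_i\theta)_j})$.

We allow any prior whose moment generating function is finite everywhere, which includes finite Gaussian mixtures. Define $\psi_{i,G}$ using $A_i$ and $\mathcal X=\mathbb R^d$. Client $i$ releases its posterior mean, and the $i$-th terms of $L$ and $S$ use $\psi_{i,G}$.

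**Theorem 5.** *Lemma 1, the first two assertions of Theorem 1, and Theorem 2 hold for both regression models. In particular, suppose that the prior is fitted by maximum likelihood over a known class, and that the personalized models do not lie in an affine hyperplane. Then the models determine all labels of every client whose $n$ feature vectors are linearly independent.*

### 3.2 Connecting to Existing Methods

**Regularization:** The learning objective of [1] adds a negative log prior density to each local loss, and minimizes over both the models and the prior. Replace that regularizer by $\psi_{i,G}^*-A_i$, the penalty of [5, 6]. The client step then returns the posterior mean, and the server step minimizes $S$. Our estimator is the server step of this alternating scheme.

**Hard clustering:** The results depend on using posterior means. Give the points $-1,0,1$ the weights $\frac{1-w}2,w,\frac{1-w}2$, with Gaussian noise. For all $w\le1/5$, the posterior mode is $\operatorname{sign}(X_i)$, which is uniform on $\{-1,1\}$. Hard assignments therefore need not identify the population.

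## 4 Proofs and Additional Details for Personalized Estimation

### 4.1 Gaussian and Bernoulli Models

**Proof of Lemma 1.** For $x,z\in\mathcal X$, Jensen's inequality under the posterior at $x$ gives
$$\psi_G(z)-\psi_G(x)=\log\mathbb E\big[e^{\langle z-x,\theta\rangle}\mid x\big]\ge\langle z-x,T_G(x)\rangle .\tag{4}$$
In the Bernoulli model, apply it in the variable $p$: the function $(p/(1-p))^{z-x}$ is convex because $z-x$ is an integer.

By (4), the supremum defining $\psi^*_{G_0}(\widehat\theta_i)$ is attained at $X_i$, so $g_i(G_0)=0$. For any $G$, we have $g_i(G)\ge0$ by the definition of $\psi_G^*$. Summing $g_i(G)-g_i(G_0)$ over $i$ gives (1), and (2) follows. ∎

**Proof of Theorem 1.** The number $S(G_j)$ is finite, and (1) gives $S(G_l)-S(G_j)\ge L(G_j)-L(G_l)$ for every $l$. So each weak or strict comparison won by $j$ under the first rule is won in the same sense under the second.

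Now take the priors $(G,G')$ with weights $(1,w)$. Let $E$ and $F$ be the sets on which the first and second rules choose $G$. We have shown that $Q_G(F)\ge P_G(E)$ and $Q_{G'}(F)\le P_{G'}(E)$. Since $E$ is a Neyman–Pearson set,
$$\sup_F\{Q_G(F)-wQ_{G'}(F)\}\ge\sup_E\{P_G(E)-wP_{G'}(E)\}\qquad\text{for all }w>0 .$$
By Blackwell's theorem for two hypotheses [12], these inequalities imply that some Markov kernel maps $Q_G$ to $P_G$ and $Q_{G'}$ to $P_{G'}$. Ordinary data processing then gives (3).

Finally, take $m=1$. If $Q_G=Q_{G'}$, then $P_G=P_{G'}$. In the Gaussian model, characteristic functions give $G=G'$. ∎

**Proof of Theorem 2.** For $G\in\mathcal G$, both $L(G_0)-L(G)$ and the $g_i(G)$ in (1) are nonnegative. Hence $G_0$ minimizes $S$. Every minimizer $\widehat G$ has $L(\widehat G)=L(G_0)$ and $g_i(\widehat G)=0$ for all $i$. The latter says that $X_i$ maximizes $\langle x,\widehat\theta_i\rangle-\psi_{\widehat G}(x)$, so $T_{\widehat G}(X_i)=\widehat\theta_i$.

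Let $X_i+v$ be another solution. Then
$$0=\langle v,T_{\widehat G}(X_i+v)-T_{\widehat G}(X_i)\rangle=\int_0^1\operatorname{Var}_{\widehat G}\big(\langle v,\theta\rangle\mid X_i+tv\big)\,dt .$$
Every posterior has the same null sets as $\widehat G$. Thus $\langle v,\theta\rangle$ is $\widehat G$-almost surely constant. Each $\widehat\theta_j$ is a posterior mean under $\widehat G$, so $\langle v,\widehat\theta_j\rangle$ equals this constant for every $j$. ∎

### 4.2 Mixture Model: Proof of Proposition 1

Let $H_t$ be the convex hull of the models in round $t$. The next prior is supported on $H_t$, so $H_{t+1}\subseteq H_t\subseteq H_0$.

For $\theta\in H_0$, the factor $e^{-\|X_i-\theta\|^2/2}$ lies in $[a,1]$, where $a=e^{-D_0^2/2}$. Each posterior is therefore at least $a$ times the prior. Hence $\widehat\theta_i^{\,t+1}=a\mu+(1-a)z_i$, where $\mu$ is the prior mean and $z_i\in H_t$. This gives the first bound.

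Every posterior covariance has operator norm at most $D_t^2/4$, so the posterior mean is $D_t^2/4$-Lipschitz in the data. This gives the second bound. The nested compact sets $H_t$ shrink to a point. ∎

### 4.3 Mixture Model: Upper Bound in Theorem 3

Constants $c,C$ depend only on $k$ and $R$, and constants with subscript $b$ also depend on $b$. Write $B_b$ for the centered ball of radius $b$. We may assume that $m\ge k$. If $G_0$ is a point mass, then $\widehat G=G_0$, so we exclude that case.

**Removing the dimension.** Write the affine hull of the atoms of $G_0$ as $a+U$ with $a\perp U$, and let $r=\dim U\le k-1$. The map $T_{G_0}:U\to a+U$ is injective and has nonsingular derivative. So the models have a density on $a+U$, and almost surely their affine hull is $a+U$.

Replace $\theta$ by $\theta-a$ and $X_i$ by $\Pi X_i$. For priors on $a+U$, this changes $L$ and $S$ by terms that do not depend on the prior. We may therefore work in $\mathbb R^r$, with $G_0,\widehat G\in\mathcal G_{k,r}$ and $S(\widehat G)\le S(G_0)$.

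**Notation.** For $G\in\mathcal G_{k,r}$, let $\widetilde G$ be the posterior at $x=0$:
$$\widetilde G(d\theta)=Z_G^{-1}e^{-\|\theta\|^2/2}G(d\theta),\qquad Z_G\le1 .$$
Then $e^{\psi_G}=Z_GM_G$, where $M_G(x)=\int e^{\langle x,\theta\rangle}d\widetilde G$. For multi-indices $\alpha$, put
$$\Delta_\alpha=\int\theta^\alpha\,d(\widetilde G-\widetilde G_0),\qquad \delta=\max_{|\alpha|\le2k-1}|\Delta_\alpha| .$$
Also put $\ell=\psi_G-\psi_{G_0}$ and $s_G^2=\operatorname{tr}\operatorname{Cov}(\widetilde G)$.

**Lemma 2.** *For every $G\in\mathcal G_{k,r}$:*

*(a) $|\Delta_\alpha|\le\beta^{|\alpha|}\delta$ for all $\alpha$, where $\beta=(1+R)^{2k}$.*

*(b) $\|\nabla\ell\|+\|\nabla^2\ell\|\le C_b\delta$ on $B_b$.*

*(c) $\|\nabla\ell\|\ge c\delta$ on some ball of radius $\rho_0=\rho_0(k,R)>0$ contained in $B_1$.*

*Proof.* (a) List the atoms of the two priors as $z^1,\dots,z^{2k}$, with repetitions if necessary. If $|\alpha|\ge2k$, write $\theta^\alpha=\theta^{\alpha'}\prod_{j=1}^{2k}\theta_{a_j}$, where the $a_j$ are coordinate indices. The polynomial $\theta^{\alpha'}\prod_j(\theta_{a_j}-z^j_{a_j})$ vanishes at every atom. The absolute values of its lower-order coefficients sum to at most $\beta$. Induction on $|\alpha|$ gives the claim.

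(b) Let $N(x)=M_G(x)-M_{G_0}(x)=\sum_{|\alpha|\ge1}\Delta_\alpha x^\alpha/\alpha!$. By (a), $N$ and its first two derivatives are at most $C_b\delta$ on $B_b$. Moreover,
$$\ell(x)-\ell(0)=\int_0^1\frac{N(x)}{(1-t)M_{G_0}(x)+tM_G(x)}\,dt .\tag{5}$$
On $B_b$, the denominator is bounded above and away from zero, and its first two derivatives are bounded. This proves (b).

(c) Let $\rho\le1/2$. By equivalence of norms on polynomials of bounded degree, the Taylor polynomial of $N$ of degree $2k-1$ has supremum at least $c\rho^{2k-1}\delta$ on $B_\rho$. By (a), the remainder is at most $C\rho^{2k}\delta$ there.

Fixing a small $\rho$, we find $x\in B_{1/2}$ with $|N(x)|\ge c\delta$. By (5) and the mean value theorem, $\|\nabla\ell\|\ge c\delta$ at some point of $B_{1/2}$. The Hessian bound in (b) extends this, with half the constant, to a ball of fixed radius. ∎

The next lemma refines the moment comparison of [8], which has exponent $2k-1$ and no variance factor.

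**Lemma 3.** *For every $G\in\mathcal G_{k,r}$,*
$$\min\{s_G^2,s_{G_0}^2\}\;W_1(G,G_0)^{2k-3}\le C\delta .$$

*Proof.* If $\varphi$ is 1-Lipschitz and $\int\varphi\,dG_0=0$, then
$$\int\varphi\,dG=Z_G\int\varphi(\theta)e^{\|\theta\|^2/2}\,d(\widetilde G-\widetilde G_0).$$
The last integrand is $C$-Lipschitz on $B_R$. Hence $W_1(G,G_0)\le CW_1(\widetilde G,\widetilde G_0)$.

There is a unit vector $u$ with $|\langle u,z-z'\rangle|\ge c\|z-z'\|$ for all pairs among the at most $2k$ atoms. Indeed, for small $c$, a uniformly random $u$ works with positive probability. Projection onto $u$ reduces $W_1(\widetilde G,\widetilde G_0)$ and both variances by at most constant factors. The projected moments up to order $2k-1$ differ by at most $C\delta$.

It therefore suffices to treat the two projected measures. Let $v$ be the smaller of their standard deviations. We may assume $v>0$. Each of the two supports has diameter at least $2v$.

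Call the points in the union of the supports *nodes*. The $W_1$ distance is the area between the two distribution functions. So there are consecutive nodes $t<t+h$, between which these functions differ by $q\le1$, such that $W_1\le2k\,qh$. Let $\chi$ be the indicator of $(-\infty,t]$. For a set $I$ of at least two nodes, its divided difference satisfies
$$\chi[I]=\frac{\chi[I\setminus\{\min I\}]-\chi[I\setminus\{\max I\}]}{\max I-\min I}.\tag{6}$$
It vanishes if $I$ lies on one side of the gap. Otherwise the denominator is at least $h$. By induction, $|\chi[I]|\le(2/h)^{|I|-1}$.

If $|I|\ge2k-1$, then $I$ contains one of the two supports entirely. Indeed, either $I$ contains all nodes, or the supports are disjoint and $I$ omits just one node. In this case the denominator in (6) is at least $2v$. Use this bound for sets of size $2k$ and $2k-1$, and the previous bound for smaller sets. Since $h\le2R$ and $v\le R$, we obtain
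$$|\chi[I]|\le Cv^{-2}h^{-(2k-3)}\qquad\text{for every nonempty }I .$$

By Newton's formula, the polynomial that interpolates $\chi$ at the nodes has degree at most $2k-1$, and its coefficients obey the same bound up to a constant. Integrating it against the difference of the measures gives $q\le C\delta v^{-2}h^{-(2k-3)}$. Finally, $(qh)^{2k-3}\le qh^{2k-3}\le C\delta/v^2$. ∎

**Lemma 4.** *There is a random variable $\eta\ge0$ with $\mathbb E\eta\le C/\sqrt m$ such that, whenever $\eta<1$, the prior $G=\widehat G$ satisfies*
$$\delta\le\eta\min\{s_{\widehat G}^2,s_{G_0}^2\}.$$

*Proof.* We bound the two sides of (2), uniformly over $G\in\mathcal G_{k,r}$.

*Step 1: the likelihood.* Let $p_0=e^{\psi_{G_0}}$, the density of $X_i$ with respect to the standard Gaussian measure $\gamma$. Define
$$\Xi(\theta)=\frac1m\sum_{i=1}^m\frac{e^{\langle X_i,\theta\rangle}}{p_0(X_i)}-e^{\|\theta\|^2/2}=\sum_\alpha\frac{\xi_\alpha\theta^\alpha}{\alpha!}.$$
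Each $\xi_\alpha$ is the centered empirical mean of $X_i^\alpha/p_0(X_i)$. We have $p_0(x)\ge e^{-R\|x\|-R^2/2}$ and $\int x^{4\alpha}d\gamma\le16^{|\alpha|}(\alpha!)^2$. By Cauchy–Schwarz,
$$m\,\mathbb E\xi_\alpha^2\le\int\frac{x^{2\alpha}}{p_0(x)}\,d\gamma\le C\,4^{|\alpha|}\alpha! .$$
Thus $\xi:=\sum_\alpha\beta^{|\alpha|}|\xi_\alpha|/\alpha!$ satisfies $\mathbb E\xi\le C/\sqrt m$.

By definition, $Z_G\int\Xi\,d\widetilde G=\frac1m\sum_ie^{\ell(X_i)}-1$, and this is zero for $G=G_0$. Using $\ell\le e^\ell-1$ and Lemma 2(a),
$$L(G)-L(G_0)\le mZ_G\int\Xi\,d(\widetilde G-\widetilde G_0)\le m\,\delta\,\xi .\tag{7}$$

*Step 2: the gaps.* For $x\in B_2$, the posterior has density at most $e^{4R}$ with respect to $\widetilde G$. Hence $\nabla^2\psi_G\preceq e^{4R}s_G^2I$ on $B_2$.

Suppose $X_i\in B_1$. Restrict the supremum defining $\psi_G^*(\widehat\theta_i)$ to points within distance one of $X_i$. Since $\widehat\theta_i-\nabla\psi_G(X_i)=-\nabla\ell(X_i)$,
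$$g_i(G)\ge\sup_{0\le\rho\le1}\Big\{\rho\|\nabla\ell(X_i)\|-\tfrac12e^{4R}s_G^2\rho^2\Big\}.$$
If $X_i$ lies in the ball of Lemma 2(c), this is at least $c\delta\min\{1,\delta/s_G^2\}$. Here a positive number divided by zero is read as infinity.

Fix finitely many balls of radius $\rho_0/2$ in $B_1$, such that every ball of radius $\rho_0$ in $B_1$ contains one of them. Each has probability at least some $p=p(k,R)>0$. Let $\mathcal E$ be the event that each contains at least $pm/2$ of the $X_i$. Then $\Pr(\mathcal E^c)\le Ce^{-cm}$. On $\mathcal E$, for all $G$ with $\delta>0$,
$$\sum_ig_i(G)\ge c\,m\,\delta\min\{1,\delta/s_G^2\}.\tag{8}$$

*Step 3: conclusion.* Take $G=\widehat G$. On $\mathcal E$, the bounds (2), (7) and (8) show that either $\delta=0$ or $\min\{1,\delta/s_{\widehat G}^2\}\le C_1\xi$. Also $|s_{\widehat G}^2-s_{G_0}^2|\le C_2\delta$ for a constant $C_2\ge1$.

Set $\eta=2C_1C_2\xi+\mathbf 1_{\mathcal E^c}$. If $\eta<1$, then $\delta\le C_1\xi s_{\widehat G}^2\le s_{\widehat G}^2/(2C_2)$. It follows that $s_{G_0}^2\ge s_{\widehat G}^2/2$, and the claim follows. ∎

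**Proof of the upper bound.** Suppose $\eta<1$. If the minimum in Lemma 4 is zero, then $\delta=0$, and Lemma 2(a) gives $\widehat G=G_0$. Otherwise the minimum cancels between Lemmas 3 and 4, giving
$$W_1(\widehat G,G_0)^{2k-3}\le C\eta .$$
This inequality also holds when $\eta\ge1$, because $W_1\le2R$. Taking expectations and applying Jensen's inequality gives $\mathbb EW_1(\widehat G,G_0)\le Cm^{-1/(4k-6)}$. ∎

### 4.4 Mixture Model: Lower Bound in Theorem 3

It suffices to take $d=1$, since the priors can be placed on a coordinate axis.

Condition a $\mathsf{Binom}(2k-1,1/2)$ variable on being even, or on being odd. The two resulting laws have $k$ atoms each and disjoint supports. Their first $2k-2$ moments agree, because $\sum_j(-1)^j\binom{2k-1}{j}j^l=0$ for $l\le2k-2$. Standardize them to obtain $\Gamma_1,\Gamma_2$ with mean zero and variance one.

Let $\Lambda_1,\Lambda_2$ be their cumulant generating functions. Choose $z_0>0$ so that $\Lambda_j''\in[1/2,2]$ on $[-z_0,z_0]$. On this interval,
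$$|\Lambda_1^{(l)}(z)-\Lambda_2^{(l)}(z)|\le C|z|^{2k-1-l},\qquad l=0,1,2.\tag{9}$$

For small $\epsilon>0$, define $G_j$ by letting $\widetilde G_j$ be $\Gamma_j$ scaled by $\epsilon$. Then $G_j\in\mathcal G_{k,1}$. The two supports are at distance at least $c\epsilon$, so $W_1(G_1,G_2)\ge c\epsilon$. Moreover,
$$\psi_{G_j}(x)=\log Z_{G_j}+\Lambda_j(\epsilon x),\qquad|\log Z_{G_1}-\log Z_{G_2}|\le C\epsilon^{2k}.$$
The second bound follows by expanding $Z_{G_j}^{-1}=\int e^{\epsilon^2z^2/2}\,\Gamma_j(dz)$.

Observing the personalized model is equivalent to observing
$$\tau_j(X)=T_{G_j}(X)/\epsilon^2=\Lambda_j'(\epsilon X)/\epsilon .$$
The function $\tau_j$ is increasing and vanishes at zero. Its derivative lies in $[1/2,2]$ for $|x|\le z_0/\epsilon$.

Put $w=\epsilon^{2k-3}$. For $|y|\le z_0/(2\epsilon)$, let $x_j=\tau_j^{-1}(y)$, so that $|y|/2\le|x_j|\le2|y|$. By (9),
$$|x_1-x_2|\le2|\tau_2(x_1)-\tau_1(x_1)|\le Cw|y|^{2k-2}.$$
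The density of $\tau_j(X)$ at $y$ is $q_j(y)=e^{F_j(x_j)}/\sqrt{2\pi}$, where
$$F_j(x)=-x^2/2+\psi_{G_j}(x)-\log\Lambda_j''(\epsilon x).$$
For $|x|\le2|y|$, (9) gives $|F_1(x)-F_2(x)|\le Cw(1+|y|)^{2k-1}$. Also $|F_2'(x)|\le C(1+|y|)$. Therefore
$$|\log q_1(y)-\log q_2(y)|\le Cw(1+|y|)^{2k-1}.$$

We now bound the squared Hellinger distance, using
$$(\sqrt{q_1}-\sqrt{q_2})^2\le\tfrac14(q_1+q_2)\log^2(q_1/q_2).$$
The region $|y|\le z_0/(2\epsilon)$ contributes at most $Cw^2$, since $|y|\le2|x_j|$ there and $X$ has uniformly bounded moments. Leaving this region requires $|X|>z_0/(4\epsilon)$. Under either prior, this has probability at most $Ce^{-c/\epsilon^2}\le Cw^2$.

The squared Hellinger distance for one client is thus at most $C\epsilon^{4k-6}$. Take $\epsilon=c_0m^{-1/(4k-6)}$ with $c_0$ small. Then $Q_{G_1}$ and $Q_{G_2}$ are within total variation distance $1/2$. Le Cam's two-point bound gives a risk of at least $c\epsilon$. ∎

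### 4.5 Mixture Model: Proof of Theorem 4

Work in $U\cong\mathbb R^r$ as in Section 4.3, taking $K$ large enough that $m\ge k$. Let $\lambda$ be the smallest eigenvalue of $\operatorname{Cov}(G_0)$.

For $x\in B_{b+1}$, the density of the posterior with respect to $G_0$ is bounded above and below by positive constants depending on $R$ and $b$. Hence $\nabla^2\psi_{G_0}\succeq c_b\lambda I$ on $B_{b+1}$, and $s_{G_0}^2\le C\kappa\lambda$.

By Markov's inequality, $\eta\le Ct/\sqrt m$ with probability at least $1-1/t$. For large $K$, the condition $K\kappa t<\sqrt m$ then makes $\kappa\eta$ smaller than any prescribed constant. Lemmas 2(b) and 4, with $G=\widehat G$, give
$$\|\nabla\ell\|+\|\nabla^2\ell\|\le C_b\kappa\eta\lambda\qquad\text{on }B_{b+1}.$$

Let $\|X_i\|\le b$. The convex function $x\mapsto\psi_{\widehat G}(x)-\langle x,\widehat\theta_i\rangle$ is $c_b\lambda/2$-strongly convex on the unit ball around $X_i$. Its gradient at $X_i$ has norm at most $C_b\kappa\eta\lambda$. It therefore has a unique minimizer, at distance at most $4C_b\kappa\eta/c_b<1$ from $X_i$. This minimizer is $\widehat X_i$, and the stated bound follows. ∎

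## 5 Proofs and Additional Details for Personalized Learning

**Proof of Theorem 5.** In both regression models $A_i\ge0$. The assumption on the prior therefore makes $\psi_{i,G}$ finite and smooth on $\mathbb R^d$. Its gradient is the posterior mean, its Hessian is the posterior covariance, and (4) holds.

The proofs of Lemma 1, Theorem 2, and the first two assertions of Theorem 1 use only these facts, the independence of clients, and the equivalence of each posterior to its prior. They never require different clients to have the same function $A_i$. So they apply with $\psi_{i,G}$ in the $i$-th term.

Theorem 2 then recovers $X_i=\Phi_i^\top y_i$. If the rows of $\Phi_i$ are linearly independent, then $y_i=(\Phi_i\Phi_i^\top)^{-1}\Phi_iX_i$. ∎
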